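# When can subsampling replace pruning in random forests?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest can be regularized by pruning its trees or by growing full trees on small subsamples. Duroux and Scornet obtained the same risk bound for both strategies in median forests, and argued from simulations that they are also interchangeable in Breiman's forests. We study this question for all splitting rules, including those that use the responses. For Lipschitz regression with $s$ relevant variables among $d$, we determine, up to logarithmic factors, the best worst-case risk of a forest with any given subsample size and leaf size. Besides the estimation and approximation errors, it contains a third term, which depends on the subsample size and is not reduced by averaging. For $s<d$ and a fixed signal-to-noise ratio, subsampling can replace pruning if and only if $s\ge4$. With one relevant variable among $d\ge3$, the best fully grown forest converges at rate $n^{-4/9}$, against $n^{-2/3}$ with pruning. We also construct problems with binary responses on which a pruned Breiman forest beats the fully grown ones, for all subsample sizes at once, by a factor $n^{1/3-1/(4d-1)}$, up to logarithms.

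## 1 Introduction

Random forests (Breiman, 2001) predict by averaging randomized decision trees. Two parameters govern how closely they fit the data: the number of observations given to each tree, and the number left in each leaf. One may use the whole sample and stop the trees early, which we call pruning. One may also grow the trees fully, each on a small subsample. Much of the theory of forests is set in the second regime (Scornet et al., 2015; Wager and Athey, 2018), so it is important to know whether anything is lost there.

Duroux and Scornet (2016) raised this question. For median forests, whose cuts ignore the responses, they proved a risk bound that depends on the depth but not on the subsample size. The two strategies, once tuned, therefore have the same guarantee. Their experiments suggested that Breiman's forests behave in the same way. Klusowski (2021) sharpened the bound for median forests. Along the same lines, subsampling alone makes the nearest neighbour rule rate optimal (Biau et al., 2010).

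Less is known when the cuts use the responses. With binary covariates and a strong sparsity assumption, fully grown honest forests adapt to sparsity (Syrgkanis and Zampetakis, 2020). Simulations, however, favour shallow trees in noisy problems (Zhou and Mentch, 2021; see also Revelas et al., 2024). Rates for single stopped CART trees are given by Mazumder and Wang (2023) and Xu et al. (2026). On the negative side, Lin and Jeon (2006) bounded from below the variance of forests whose cuts ignore the responses, and deep forests can be inconsistent (Tang et al., 2018; see also arXiv:2612.06569). These lower bounds explain why regularization is needed, without comparing the two ways of providing it.

This paper makes two contributions. $(i)$ We find the minimax risk of forests as a function of the subsample size and the leaf size, with no restriction on how the axis-aligned cuts are chosen. If the optimal tree has $K_\star$ leaves, each tree must see about $\max(K_\star,n/\sqrt{K_\star})$ observations. A fully grown tree with $K_\star$ leaves sees only about $K_\star$ of them, so the equivalence between subsampling and pruning breaks down at $K_\star=n^{2/3}$. $(ii)$ We show that the equivalence fails for Breiman's algorithm itself, even when the subsample size is tuned with knowledge of the distribution.

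Section 2 defines the forests under study. Section 3 contains the main theorem, and Section 4 deals with Breiman's forests. The results are discussed in Section 5 and proved in Section 6.

## 2 First definitions

### 2.1 General framework

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of a pair $(\mathbf X,Y)$ in $[0,1]^d\times\mathbb R$, and we estimate $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. A tree $T(\mathbf x)$ depends on the data and on an independent random variable $\Theta$. The infinite forest and its risk are
$$
m_{\infty,n}(\mathbf x)=\mathbb E_\Theta[T(\mathbf x)],\qquad R(m_{\infty,n})=\mathbb E\|m_{\infty,n}-m\|^2,
$$
where $\|\cdot\|$ is the norm of $\mathbb L^2([0,1]^d)$. By Jensen's inequality, our lower bounds also hold for finite forests.

A box is a product of intervals, and $|A|$ is the volume of $A$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line. Throughout, $n$ exceeds a threshold that depends only on $d$. We write $u\approx v$ when $(\log n)^{-C}\le u/v\le(\log n)^C$.

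### 2.2 Forests with an arbitrary splitting rule

Let $1\le\ell\le a\le n$ be integers. An **$(a,\ell)$-forest** is a forest whose trees are built as follows.

1. Draw $a$ observations without replacement. The first $b$ of them are the *voters*, where $b\in[a/2,a]$ is fixed by the algorithm.
2. Partition $[0,1]^d$ into boxes, the leaves, each containing between $\ell$ and $5\ell$ voters. The partition may be any measurable function of the $a$ observations and of independent randomness. This function is the *splitting rule*.
3. Predict at $\mathbf x$ the average response of the voters in the leaf of $\mathbf x$.

The number of leaves is of order
$$
K=a/\ell,
$$
which plays the role of $2^k$ in a median tree of depth $k$. The forest is *fully grown* if $\ell=1$, and *pruned without subsampling* if $a=n$. The number $5$ could be replaced by any larger constant.

A forest is *honest* if its splitting rule does not use the responses of the voters, as in Wager and Athey (2018). It is *symmetric* if permuting the coordinates of the covariates permutes the partition accordingly, in distribution.

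### 2.3 Breiman's forests

In Breiman's forests, all subsampled observations vote. In each cell, $m_{\rm try}$ coordinates are drawn at random. Along these coordinates, the cell is cut into the two parts $A_1,A_2$ that maximize the CART criterion
$$
\Delta=\sqrt{\frac{N(A_1)N(A_2)}{N(A_1)+N(A_2)}}\;\big|\bar Y_{A_1}-\bar Y_{A_2}\big|. \tag{1}
$$
Here $N(A)$ is the number of voters in $A$ and $\bar Y_A$ is their mean response. Ties are broken at random, so these forests are symmetric. They are not honest.

Stopping when each cell has at most `nodesize` $\le5$ points gives an $(a,1)$-forest. (A cell with constant responses can be cut further at random without changing any prediction.) In the *pruned Breiman forest with leaf size $\ell$*, we take $a=n$, admit only the cuts that leave at least $\ell$ points on each side, and continue as long as such a cut exists.

## 3 Theoretical results

### 3.1 Median forests with variable selection

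Two honest variants of the median forest will be optimal. Given a set $S$ of coordinates, let $k=\lfloor\log_2(b/\ell)\rfloor$, and write $k=\sum_{j\in S}k_j$ with integers $k_j$ that differ by at most one. The *median tree along $S$* treats the coordinates $j\in S$ one after the other, and performs $k_j$ consecutive levels of cuts along coordinate $j$. Each cut divides the voters of a cell into two groups whose sizes differ by at most one. The leaves then contain between $\ell$ and $2\ell$ voters.

The **plain median forest** uses $b=a$ and $S=\{1,\dots,d\}$.

The **selective median forest** uses $b=\lceil a/2\rceil$ and has two integer parameters $s$ and $q$. Each tree is built as follows.

1. Label the non-voters $0,1,\dots,r$.
2. For each set $S$ of $s$ coordinates, divide each axis in $S$ into $q$ equal intervals. This gives a grid of $q^s$ boxes. Let $\kappa_S(\mathbf x,\mathbf x')$ be $q^s$ if $\mathbf x$ and $\mathbf x'$ are in the same box, and $0$ otherwise.
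3. Grow the median tree along a set $\hat S$ that maximizes
$$
U_S=\frac1{r(r-1)}\sum_{1\le i\ne j\le r}(Y_i-Y_0)(Y_j-Y_0)\,\kappa_S(\mathbf X_i,\mathbf X_j).
$$

### 3.2 Main theorem

We use the model of Duroux and Scornet (2016), and keep track of the number of relevant variables.

**(H)** *The vector $\mathbf X$ is uniform on $[0,1]^d$ and $Y=m(\mathbf X)+\varepsilon$, with $\mathbb E[\varepsilon\mid\mathbf X]=0$ and $\mathbb V[\varepsilon\mid\mathbf X]\le\sigma^2$. The function $m$ is $L$-Lipschitz and depends on at most $s$ coordinates, which are unknown.*

**Theorem 3.1.** *Let $1\le s\le d$, $0<L\le\sigma$ and $1\le\ell\le a\le n$. With $K=a/\ell$, set*
$$
\Psi(a,\ell)=\sigma^2\frac Kn+L^2K^{-2/s}+L^2\min\bigg\{K^{-2/d},\ \Big(\frac{\sigma^2}{L^2a}\Big)^{4/(s+4)}\bigg\}. \tag{2}
$$

*(i) Every $(a,\ell)$-forest has risk at least $(\log n)^{-C}\,\Psi(a,\ell)$ for some distribution satisfying* (H). *If the forest is honest, the noise can be taken to be $\mathcal N(0,\sigma^2)$ and independent of $\mathbf X$.*

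*(ii) One of the two forests of Section 3.1 has risk at most $C\,\Psi(a,\ell)$ for every distribution satisfying* (H).

Let $\mathcal R(a,\ell)$ be the infimum, over all $(a,\ell)$-forests, of the worst risk under (H). The theorem says that $\mathcal R(a,\ell)\approx\Psi(a,\ell)$. The lower bound allows the splitting rule to know $s$, $L$ and $\sigma$, to use every response in its subsample, and to have unlimited computing time. The condition $L\le\sigma$ does not affect rates when $L$ and $\sigma$ are fixed, because the model increases with both parameters.

The first two terms of (2) are the estimation and approximation errors that one would have if the relevant variables were known. The third is a *selection error*. A tree can cut along all $d$ coordinates, which gives the first entry of the minimum. It can also look for the relevant coordinates, but it has only $a$ observations with which to do so. The second entry, multiplied by $L^2$, is the squared minimax rate for detecting a Lipschitz function of $s$ variables (Ingster and Suslina, 2003). Below that level the trees often cut along the wrong coordinates, and the resulting bias survives averaging. A related obstacle, concerning unknown smoothness, appears in distributed estimation (Szabó and van Zanten, 2019, 2022).

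In the next two corollaries, we assume that $\sigma/\sqrt n\le L\le\sigma$ and put
$$
K_\star=(nL^2/\sigma^2)^{s/(s+2)}.
$$

**Corollary 1 (Pruned forests).** *We have $\min_\ell\mathcal R(n,\ell)\approx\sigma^2K_\star/n$. The same risk is reached with any subsample size*
$$
a\ge\max\big\{K_\star,\ n/\sqrt{K_\star}\big\}. \tag{3}
$$
*Suppose that $s<d$ and that $K_\star$ grows as a positive power of $n$. If $a$ falls short of (3) by a power of $n$, then the risk is larger by a power of $n$, whatever the leaf size.*

For fixed $L$ and $\sigma$, pruning thus gives the rate $n^{-2/(s+2)}$, which no estimator can improve (Stone, 1982). The first condition in (3) is the counterpart of the condition on the subsample size in Duroux and Scornet (2016). The second is the cost of learning where to cut.

**Corollary 2 (Fully grown forests).** *We have*
$$
\frac{\min_a\mathcal R(a,1)}{\min_\ell\mathcal R(n,\ell)}\approx\max\bigg\{1,\ \min\Big\{K_\star^{\frac{2(d-s)}{s(d+2)}},\ \Big(\frac{n^2}{K_\star^3}\Big)^{\frac2{s+8}}\Big\}\bigg\}. \tag{4}
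$$
*In particular, for fixed $L$ and $\sigma$, the optimal rate of fully grown forests is, up to logarithmic factors,*
$$
n^{-2/(D+2)},\qquad D=\max\big\{s,\ \min\{d,\ s/2+2\}\big\}.
$$

When $s=d$ there is nothing to select, and the two strategies are equivalent. When $s<d$ and $K_\star=n^\gamma$ with $\gamma>0$, they are equivalent if and only if $\gamma\ge2/3$. Subsampling can therefore stand in for leaves of up to $n^{1/3}$ points, but not for larger ones. This threshold depends on neither $s$ nor $d$. For fixed $L$ and $\sigma$, and $d\ge4$, the rates are as follows.

| | $s=1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|---|
| Pruned | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-2/(s+2)}$ |
| Fully grown and subsampled | $n^{-4/9}$ | $n^{-2/5}$ | $n^{-4/11}$ | $n^{-2/(s+2)}$ |

Lowering $L/\sigma$ lowers $K_\star$, so a polynomial gap appears for every $s<d$ at suitably low signal-to-noise ratios. This agrees qualitatively with the experiments of Zhou and Mentch (2021).

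## 4 Consequences for Breiman's forests

Theorem 3.1 applies to Breiman's forests, but it leaves two questions open. The unfavourable distribution could change with $a$, whereas in practice $a$ is tuned for the problem at hand. Moreover, the pruned forest of Corollary 1 does not use the CART criterion. The next result answers both.

**Theorem 4.1.** *Let $d\ge2$, and let $\mathscr F$ be a collection of at most $n^2$ fully grown symmetric forests. There is a distribution with $\mathbf X$ uniform, $Y\in\{0,1\}$, and $m$ a $1$-Lipschitz function of $x_1$ alone, such that*
$$
\min_{F\in\mathscr F}R(F)\ \ge\ \frac{n^{\frac13-\frac1{4d-1}}}{(\log n)^C}\ R(F_{\rm pr}).
$$
*Here $F_{\rm pr}$ is the pruned Breiman forest with $m_{\rm try}=d$ and a leaf size depending only on $n$ and $d$. If all forests in $\mathscr F$ are honest, the same conclusion holds with homoscedastic Gaussian noise in place of binary responses.*

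One may take for $\mathscr F$ the fully grown Breiman forests with all subsample sizes $a\le n$, all $m_{\rm try}\le d$ and all values of `nodesize` up to $5$. None of them comes within a logarithmic factor of the pruned forest. The distribution in question is an imbalanced classification problem with a single informative variable.

## 5 Discussion

The subsample size has two roles. Together with the leaf size, it sets the resolution of the trees. It also sets how much information is available for choosing the cuts. The second role is absent from the median forests of Duroux and Scornet, which explains why subsampling and pruning look alike there. A fully grown forest must fill both roles with one parameter, and (4) gives the price.

These are worst-case results in fixed dimension. The unfavourable distributions depend on $n$, and the powers of $\log n$ depend on $d$. They do not describe experiments in which $d$ is large compared with $\log n$. For rules that are not honest, our lower bounds use two-valued responses, as (H) permits. We do not determine the rate of Breiman's own rule under Gaussian noise.

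## 6 Proofs

We write $T(\mathbf x)=\sum_iW_i(\mathbf x)Y_i$, where the weights are uniform over the voters in the leaf of $\mathbf x$.

Three classical tools are used. The neighbourhoods in Lemma 2(a) go back to Lin and Jeon (2006) and Biau and Devroye (2010). Mixing over random signs is Ingster's method. The statistic $U_S$ is a standard estimator of a quadratic functional (Laurent, 1996), and such functionals were used for variable selection by Comminges and Dalalyan (2012).

The main difficulty is that the weights depend on the responses, so the noise could in principle cancel the bias. We avoid this by using nonnegative responses and measuring the bias where $m$ vanishes.

### Proof of Theorem 3.1

**Upper bound.** Let $S$ be the set of coordinates used by the tree, and $t$ its cardinality. The function $m_S$, obtained by integrating $m$ over the other coordinates, is $L$-Lipschitz. Write $T=m_S+B+Z$, with
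$$
B(\mathbf x)=\sum_iW_i(\mathbf x)\big(m_S(\mathbf X_i)-m_S(\mathbf x)\big),\qquad Z(\mathbf x)=\sum_iW_i(\mathbf x)\big(Y_i-m_S(\mathbf X_i)\big).
$$
Condition on $S$ and on the coordinates in $S$ of the voters. The weights are then fixed, and $Z(\mathbf x)$ is centred with variance at most $(\sigma^2+dL^2)/\ell\le C\sigma^2/\ell$.

Next, consider the cell containing $\mathbf x$ just before coordinate $j$ is treated. It has $N\ge2^{k_j}$ voters, whose $j$-th coordinates are conditionally independent and uniform. The $j$-th side of the leaf of $\mathbf x$ contains fewer than $i=\lceil N2^{-k_j}\rceil+1$ of these values. The distance from $x_j$ to its $i$-th neighbour on a given side, or to the boundary if there is none, has second moment at most $i(i+1)/N^2\le C4^{-k_j}$. Since $2^k\ge K/4$, it follows that $\mathbb E B(\mathbf x)^2\le CL^2K^{-2/t}$.

The forest is a U-statistic of order $a$, so $\mathbb V[m_{\infty,n}(\mathbf x)]\le(a/n)\mathbb V[T(\mathbf x)]$ (Hoeffding, 1948). Hence
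$$
R(m_{\infty,n})\le\|\mathbb ET-m\|^2+\frac an\,\mathbb E\|T-m\|^2\le C\Big(\sigma^2\frac Kn+L^2K^{-2/t}+\mathbb E\|m-m_S\|^2\Big). \tag{5}
$$
For the plain forest, $t=d$ and the last term vanishes. This proves (ii) if $K\le6$, or if the minimum in (2) equals its first entry.

Otherwise, $a>6\ell$ and $L^2a>\sigma^2$. We use the selective forest with $q=\lceil(L^2a/\sigma^2)^{2/(s+4)}\rceil$. By Lemma 1 below, the last term of (5) is at most $CL^2(\sigma^2/(L^2a))^{4/(s+4)}$, and (ii) follows.

**Lower bound.** Let $\phi$ be the continuous $1$-periodic function that equals $1$ on $[1/8,3/8]$, equals $-1$ on $[5/8,7/8]$, and is linear between consecutive plateaus. It is odd, has slopes $0$ and $\pm8$, and vanishes at the integers.

Fix an integer $q\ge1$ and a set $S$ of $s$ coordinates. Attach a sign $\omega_Q\in\{-1,1\}$ to each of the $q^s$ boxes $Q$ of the grid of Section 3.1, and define
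$$
f_{S,\omega}(\mathbf x)=1+\omega_Q\prod_{j\in S}\phi(qx_j),\qquad\mathbf x\in Q.
$$
This function is $8q\sqrt d$-Lipschitz, takes its values in $[0,2]$, and has integral $1$. For $p\le1/2$, and for $f=f_{S,\omega}$ or $f\equiv1$, consider two models with uniform $\mathbf X$.

* **Model B:** $Y=\xi/p$, where, given $\mathbf X$, the variable $\xi$ is Bernoulli with parameter $pf(\mathbf X)$.
* **Model G:** $Y=f(\mathbf X)+\sqrt{2/p}\,\zeta$, where $\zeta$ is standard normal and independent of $\mathbf X$.

Both have regression function $f$ and noise variance at most $2/p$. Model G is used only for honest forests. Let $\delta=2^{-d}/(26d)$, and say that a forest *fails at $f$* if its risk is at least $\delta^2$. Lemma 2 below gives three sufficient conditions for failure.

Multiplying the responses by $\tau>0$, applying an $(a,\ell)$-forest and dividing by $\tau$ defines another $(a,\ell)$-forest. Honesty and symmetry are preserved. If this new forest fails at $f$, with $p=2\tau^2/\sigma^2$, then the original forest has risk at least $\delta^2\tau^2$ for the regression function $\tau f$. The noise variance is at most $\sigma^2$, and the noise is $\mathcal N(0,\sigma^2)$ in Model G.

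*Estimation error.* Take $f\equiv1$ and $p=K/(n(\log n)^{d+1})$. By Lemma 2(a), the risk is at least $c\sigma^2K/(n(\log n)^{d+1})$.

For the other two terms, take $\tau=L/(8q\sqrt d)$. Then (H) holds and $p\le L^2/(\sigma^2q^2)$, with $p\le1/2$. We may assume that $p\ge n^{-2}$, since otherwise $\delta^2\tau^2$ is smaller than the bound just obtained.

*Approximation error.* Take $q=\lceil(K\log n)^{1/s}\rceil$. Lemma 2(b) gives a risk of at least $cL^2(K\log n)^{-2/s}$.

*Selection error.* Take
$$
q=\Big\lceil(\log n)^7\max\big\{K^{1/d},\ (L^2a/\sigma^2)^{2/(s+4)}\big\}\Big\rceil.
$$
Then $q^d\ge K\log n$, $q^{s/2}\ge(\log n)^{7/2}$ and $q^{s/2}\ge ap(\log n)^{14}$. Lemma 2(c) applies and gives a risk of at least $cL^2/q^2$.

The largest of these three bounds is at least $(\log n)^{-C}\Psi(a,\ell)$. ∎

It remains to establish the two lemmas.

**Lemma 1.** *Assume* (H), *$L\le\sigma$ and $a\ge6$. Then*
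$$
\mathbb E\|m-m_{\hat S}\|^2\le C\big(L^2q^{-2}+\sigma^2q^{s/2}/a\big).
$$

*Proof.* Let $\Pi_S$ be the orthogonal projection on the functions that are constant on the boxes of the grid of $S$. Put $e_S=\|m-\Pi_Sm\|$, so that $\|m-m_S\|\le e_S$. Choose a set $S_0$ of size $s$ containing the relevant variables. Then $e_{S_0}\le L\sqrt s/q$.

Condition on $(\mathbf X_0,Y_0)$, and put $g=m-Y_0$ and $v=\sigma^2+\|g\|_\infty^2$. The mean of $U_S$ is $\|\Pi_Sg\|^2=\|g\|^2-e_S^2$. Let $D_S$ be $U_S-U_{S_0}$ minus its mean. The variance formula for U-statistics of order two gives
$$
\mathbb ED_S^2\le\frac{4v}r\,\|\Pi_Sg-\Pi_{S_0}g\|^2+\frac{4v^2q^s}{r(r-1)}\le Ch\,(e_S^2+h),\qquad h=e_{S_0}^2+\frac{vq^{s/2}}r,
$$
where we used $\|\Pi_Sg-\Pi_{S_0}g\|\le e_S+e_{S_0}$.

Since $U_{\hat S}\ge U_{S_0}$, we have $e_{\hat S}^2\le h+D_{\hat S}$. Therefore
$$
\frac{e_{\hat S}^2}2\le\frac{3h}2+\sum_S\Big(D_S-\frac{e_S^2+h}2\Big)_+.
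$$
As $(x-y)_+\le x^2/(4y)$ for $y>0$, each term of the sum has mean at most $Ch$. Finally, integrate over $(\mathbf X_0,Y_0)$, using $\mathbb Ev\le C\sigma^2$ and $r\ge a/4$. ∎

**Lemma 2.** *Let $n^{-2}\le p\le1/2$. Consider any $(a,\ell)$-forest in Model B, or an honest one in Model G.*

*(a) If $K\ge np(\log n)^{d+1}$, it fails at $f\equiv1$ and at every $f_{S,\omega}$.*

*(b) If $q^s\ge K\log n$, it fails at every $f_{S,\omega}$.*

*(c) If $q^d\ge K\log n$ and $q^{s/2}\ge(1+ap)(\log n)^3$, it fails at some $f_{S,\omega}$. If the forest is also symmetric, then for each $S$ the proportion of sign vectors $\omega$ at which it does not fail is less than $n^{-2}$.*

*Proof.* Apply Chernoff's bound to each box with corners in $n^{-1}\mathbb Z^d$. Outside an event $\mathcal B$ of probability at most $n^{-10}$, all these boxes satisfy $|A|\le C(N(A)+\log n)/a$. An arbitrary box contains such a box, possibly empty, whose volume is smaller by at most $2d/n$. The inequality therefore extends to all boxes. Since leaves contain at least one voter, outside $\mathcal B$ every leaf satisfies
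$$
|A|\le C\,\frac{N(A)\log n}a\le\frac{C\log n}K. \tag{6}
$$
In Model G we also use $\bar T(\mathbf x)=\sum_iW_i(\mathbf x)f(\mathbf X_i)$. This function lies in $[0,2]$ and is constant on each leaf. By honesty, $\mathbb E\bar T=\mathbb ET$.

**Part (a).** By (6), outside $\mathcal B$ the leaf of $\mathbf x$ is contained in the deterministic set
$$
V(\mathbf x)=\Big\{\mathbf z\in[0,1]^d:\ \prod_j|z_j-x_j|\le\frac{C\log n}K\Big\}.
$$
Integrating one coordinate at a time gives $|V(\mathbf x)|\le C(\log n)^d/K\le1/(4np)$.

In Model B, let $\mathcal E$ be the event that none of the $n$ observations has both $\mathbf X_i\in V(\mathbf x)$ and $\xi_i=1$. Its probability is at least $1-2np|V(\mathbf x)|\ge1/2$. On $\mathcal E\setminus\mathcal B$ we have $T(\mathbf x)=0$, so
$$
\mathbb E[m_{\infty,n}(\mathbf x)\mathbf 1_{\mathcal E}]=\mathbb E[T(\mathbf x)\mathbf 1_{\mathcal E}]\le n^{-10}/p\le n^{-8}.
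$$
Thus $m_{\infty,n}(\mathbf x)\le1/2$ with probability at least $1/4$. Since $f\ge1$ on at least half of the cube, the risk is at least $1/32$.

In Model G, let $Z=\sum_{i=1}^n\zeta_i\mathbf 1\{\mathbf X_i\in V(\mathbf x)\}$, so that $\mathbb EZ^2\le1/(4p)$. By honesty,
$$
\mathbb E\Big[Z\sum_iW_i(\mathbf x)\zeta_i\Big]=\mathbb E\sum_iW_i(\mathbf x)\mathbf 1\{\mathbf X_i\in V(\mathbf x)\}\ge1-n^{-10}.
$$
As $|\bar T(\mathbf x)-f(\mathbf x)|\le2$, we get
$$
\mathbb E\big[(m_{\infty,n}(\mathbf x)-f(\mathbf x))Z\big]\ge\big(\sqrt2\,(1-n^{-10})-1\big)/\sqrt p.
$$
By the Cauchy–Schwarz inequality, the risk is at least $1/2$.

**Three inequalities.** Let $\mathcal G=\{\mathbf x:|\phi(qx_j)|=1\text{ for all }j\le d\}$. Since $\phi$ is odd, $\int_{\mathcal G}f_{S,\omega}=|\mathcal G|=2^{-d}$.

Call a box *$j$-wide* if its $j$-th side has length at least $2/q$. At least a third of such a side is made of full periods $[i/q,(i+1)/q]$. Suppose that $j\in S$, and take a line in direction $j$ through a point of $\mathcal G$. On this line, $f=f_{S,\omega}$ equals $0$ on a quarter of each period and $2$ on another quarter. Hence, for $j\in S$ and every $j$-wide box $A$,
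$$
\min\big\{|A\cap\{f=0\}|,\ |A\cap\{f=2\}|\big\}\ge|A\cap\mathcal G|/12. \tag{7}
$$

Put $w=T$ in Model B and $w\equiv1$ in Model G, and define
$$
\Gamma=\int_{\mathcal G}w,\qquad\Gamma_j=\int_{\mathcal G}w(\mathbf x)\,\mathbf 1\{\text{the leaf of }\mathbf x\text{ is }j\text{-wide}\}\,d\mathbf x.
$$
These statistics satisfy $0\le\Gamma_j\le\Gamma$, and their definition involves neither $S$ nor $\omega$. Write $\mathbb E_{S,\omega}$ and $\mathbb E_0$ for expectations under $f_{S,\omega}$ and $f\equiv1$. Let $\beta=\int|\mathbb E_{S,\omega}T-f_{S,\omega}|$. The risk at $f_{S,\omega}$ is at least $\beta^2$. We claim that
$$
\mathbb E_{S,\omega}\Gamma\ge2^{-d}-\beta,\qquad\mathbb E_{S,\omega}\Gamma_j\le12\beta\quad(j\in S), \tag{8}
$$
and that, for every set $J$ of coordinates, under any $f_{S,\omega}$ and under $f\equiv1$,
$$
\mathbb E\Gamma\le\sum_{j\in J}\mathbb E\Gamma_j+K(2/q)^{|J|}. \tag{9}
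$$

The first inequality in (8) is immediate. For the second, in Model B the tree is nonnegative and constant on leaves. By (7), $\Gamma_j\le12\int_{\{f=0\}}T$, and this integral has mean at most $\beta$. In Model G, (7) gives
$$
\Gamma_j\le6\Big(\int_{\{f=0\}}\bar T+\int_{\{f=2\}}(2-\bar T)\Big),
$$
and the bracket again has mean at most $\beta$.

To prove (9), note that a leaf which is $j$-wide for no $j\in J$ has volume at most $(2/q)^{|J|}$. In Model G it suffices to recall that there are at most $K$ leaves. In Model B, the integral of $T$ over these leaves is at most $(2/q)^{|J|}\ell^{-1}\sum Y_i$, where the sum runs over the voters. This sum has mean at most $a$.

**Part (b).** Combining (8) and (9) with $J=S$ gives $2^{-d}\le13d\beta+2^d/\log n$. Hence $\beta\ge\delta$.

**Part (c).** By (b), we may assume that $q^s<K\log n$. Then
$$
ap^2=(ap)^2/a\le(\log n)^{-5}.
$$
Fix $S$ and a set $\Omega$ containing a proportion at least $n^{-2}$ of the sign vectors. Let $P_0$ be the law of the subsample under $f\equiv1$, and let $\bar P$ be the average over $\omega\in\Omega$ of its laws under $f_{S,\omega}$. We show that the means of $\Gamma$ and of the $\Gamma_j$ are nearly the same under $\bar P$ and $P_0$.

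Let $\Lambda_\omega$ be the likelihood ratio of one observation, and put $\psi(\mathbf x)=\prod_{j\in S}\phi(qx_j)$. Direct computation gives
$$
\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]=
\begin{cases}
1+\dfrac p{1-p}\,q^{-s}\langle\omega,\omega'\rangle\displaystyle\int\psi^2&\text{in Model B},\\[2mm]
\displaystyle\int\cosh(p\psi^2/2)+q^{-s}\langle\omega,\omega'\rangle\int\sinh(p\psi^2/2)&\text{in Model G}.
\end{cases}
$$
In both cases this is at most $\exp(\eta+\gamma\langle\omega,\omega'\rangle)$ for some $0\le\gamma\le2pq^{-s}$, with $\eta=0$ in Model B and $\eta=p^2$ in Model G.

For independent uniform $\omega$ and $\omega'$, the variable $H=a\gamma\langle\omega,\omega'\rangle$ satisfies $\mathbb Ee^{\lambda H}\le e^{\lambda^2\theta^2/2}$, where $\theta=2apq^{-s/2}\le2(\log n)^{-3}$. Jensen's inequality with $\lambda=\sqrt{\log n}/\theta\ge1$ yields
$$
\mathbb E[e^H\mid\omega,\omega'\in\Omega]\le\big(n^4e^{\lambda^2\theta^2/2}\big)^{1/\lambda}\le e^{5\theta\sqrt{\log n}}.
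$$
The chi-square divergence of $\bar P$ from $P_0$ therefore satisfies
$$
\chi^2\le e^{a\eta+5\theta\sqrt{\log n}}-1\le C\big(a\eta+apq^{-s/2}\sqrt{\log n}\big).
$$

In Model G, $\Gamma\le1$. In Model B, the first inequality in (6) gives $\Gamma\le Ca^{-1}\log n\sum Y_i$ outside $\mathcal B$, the sum being over the voters, and $\Gamma\le1/p$ always. Thus, in Model B,
$$
\mathbb E_0\Gamma^2\le C(\log n)^2\Big(1+\frac1{ap}\Big).
$$
In both models, $\chi^2\,\mathbb E_0\Gamma^2\le C(\log n)^{-1/2}$. By the Cauchy–Schwarz inequality,
$$
|\bar{\mathbb E}\Gamma-\mathbb E_0\Gamma|+\max_j|\bar{\mathbb E}\Gamma_j-\mathbb E_0\Gamma_j|\le C(\log n)^{-1/4}. \tag{10}
$$

Suppose that the forest fails at no $f_{S,\omega}$. Take for $\Omega$ the set of all sign vectors, average (8), and apply (10). Since every coordinate belongs to some $S$, we obtain
$$
\mathbb E_0\Gamma\ge2^{-d}-\delta-o(1),\qquad\mathbb E_0\Gamma_j\le12\delta+o(1)\quad(1\le j\le d). \tag{11}
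$$
Then (9), with $J=\{1,\dots,d\}$, gives $2^{-d}\le13d\delta+o(1)=2^{-d-1}+o(1)$. This is a contradiction.

Finally, let the forest be symmetric and fix $S$. Suppose that the set $\Omega$ of sign vectors at which it does not fail has proportion at least $n^{-2}$. The same argument gives (11) for $j\in S$. By symmetry, $\mathbb E_0\Gamma_j$ does not depend on $j$, so (11) holds for all $j$ and we reach the same contradiction. ∎

### Proofs of the corollaries

Let $u=nL^2/\sigma^2=K_\star^{(s+2)/s}$, which lies in $[1,n]$. Then
$$
\frac n{\sigma^2}\Psi(a,\ell)=K+uK^{-2/s}+\min\big\{uK^{-2/d},\ u^{s/(s+4)}(n/a)^{4/(s+4)}\big\}. \tag{12}
$$

*Proof of Corollary 1.* The sum of the first two terms is at least $K_\star$. It is at most $CK_\star$ when $K$ is within a factor two of $K_\star$, which can be arranged whenever $a\ge K_\star$. The second entry of the minimum equals
$$
K_\star\Big(\frac n{a\sqrt{K_\star}}\Big)^{4/(s+4)},
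$$
and is at most $K_\star$ under (3). This proves the first two assertions.

Conversely, suppose that (12) is at most $K_\star n^{o(1)}$ along a subsequence. The first two terms force $K=K_\star n^{o(1)}$, and $a\ge K$. If $s<d$, then $uK^{-2/d}$ exceeds $K_\star$ by a power of $n$. The minimum must thus be its second entry, which forces $a\ge n^{1-o(1)}/\sqrt{K_\star}$. ∎

*Proof of Corollary 2.* With $K=a$, expression (12) is the sum of $a$ and a decreasing function of $a$. Its minimum has the order of the point where the two cross, namely
$$
a_\star=\max\big\{K_\star,\ \min\{u^{d/(d+2)},\ (u^sn^4)^{1/(s+8)}\}\big\}\in[1,n].
$$
Dividing by $K_\star$ gives (4). When $u$ is of order $n$, the ratio $a_\star/n$ is of order $n^{-2/(D+2)}$. ∎

### Proof of Theorem 4.1

We work in Model B, or in Model G for the last assertion, with $s=1$, $S=\{1\}$ and
$$
q=\lceil n^{2/(4d-1)}\rceil,\qquad p=\frac{q^{1/4}}{\sqrt n\,(\log n)^{d+3}}.
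$$
Multiplying the responses by $p$ makes them binary in Model B, and gives a regression function with Lipschitz constant $8pq\le1$. We rescale the forests accordingly, as in the proof of Theorem 3.1. This changes neither the CART cuts nor the ratios of risks.

**Fully grown forests.** Let $a_0=np(\log n)^{d+1}$. A forest with $a\ge a_0$ fails at every $f_{S,\omega}$, by Lemma 2(a). If $a<a_0$, then
$$
a\log n\le q^{1/4}\sqrt n\le q^d,\qquad(1+ap)(\log n)^3\le\sqrt q,
$$
so Lemma 2(c) applies. Each forest thus avoids failure for a proportion less than $n^{-2}$ of the sign vectors. Consequently, there is a single $f=f_{S,\omega}$ at which every forest in $\mathscr F$ has risk at least $\delta^2$.

**The pruned forest.** Set
$$
\rho=\Big(\frac q{np}\Big)^{1/3},\qquad\ell=\lceil n\rho/q\rceil.
$$
Then $\rho^2\approx n^{-1/3+1/(4d-1)}$ and $\ell p\ge\rho^{-2}$. It suffices to show that $R(F_{\rm pr})\le C\rho^2(\log n)^2$.

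Let $f_A$ denote the average of $f$ over $A$. With probability at least $1-n^{-10}$, every box with $N(A)\ge\ell$ or $n|A|\ge\ell$ satisfies
$$
\frac12\le\frac{N(A)}{n|A|}\le2,\qquad|\bar Y_A-f_A|\le C\sqrt{\frac{\log n}{pN(A)}}. \tag{13}
$$
To see this, apply Bernstein's inequality to the sums of $1$, $f(\mathbf X_i)$ and $\xi_i$ over each box with corners in $n^{-1}\mathbb Z^d$. Then enclose an arbitrary box between two such boxes, and use $\ell p\ge\log n$. For the Gaussian noise, condition on the covariates and take a union bound over the at most $(n+1)^{2d}$ subsets cut out by boxes.

Assume (13), and consider a cell $I\times[0,1]^{d-1}$. For an admissible cut, replacing the empirical means in (1) by $f_{A_1}$ and $f_{A_2}$ changes $\Delta$ by at most $C\sqrt{\log n/p}$. In particular, every admissible cut along a coordinate $j\ne1$ has
$$
\Delta\le C\sqrt{\log n/p}. \tag{14}
$$

Let $h$ be the oscillation of $f$ on $I$, and suppose that $h\ge\rho\log n$. We exhibit a better cut along the first coordinate. On each interval of the grid of mesh $1/(8q)$, the function $f$ is either constant or linear with slope $\pm8q$. At most two consecutive grid intervals are of the first kind.

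It follows that $I$ contains a segment of length $\nu\ge h/(16q)$ on which $f$ is linear with slope $\pm8q$, and which lies within distance $4\nu$ of an endpoint of $I$. Indeed, if $I$ contains a full grid interval with nonzero slope, take the first one and use $h\le2$. Otherwise, $f$ varies only on the incomplete grid intervals at the ends of $I$, and one of them carries at least half of the oscillation.

Let $\Phi(y)=\int_{\inf I}^y(f-f_I)$. The second difference of $\Phi$ at the endpoints and midpoint of the segment has absolute value $2q\nu^2$. Hence $|\Phi(y)|\ge q\nu^2/2$ at one of these three points. Cut $I$ there into $I_1$ and $I_2$.

Since $\Phi$ is $h$-Lipschitz and vanishes at both ends of $I$, each part has length at least $q\nu^2/(2h)\ge\nu/32$. This exceeds $2\ell/n$, so the cut is admissible by (13). One of the parts has length at most $4\nu$. Therefore
$$
\sqrt{\frac{n|I_1||I_2|}{|I|}}\,|f_{I_1}-f_{I_2}|=|\Phi(y)|\sqrt{\frac{n|I|}{|I_1||I_2|}}\ge c\sqrt n\,q\nu^{3/2}\ge c\sqrt{\frac{nh^3}q}\ge c\sqrt{\frac{(\log n)^3}p}.
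$$
By (13), the criterion of this cut exceeds the bound (14).

Starting from the root, CART thus cuts along the first coordinate until the oscillation of $f$ in the cell is below $\rho\log n$. Every leaf has oscillation below this level and contains at least $\ell$ points. By (13),
$$
\sup_{\mathbf x}|T(\mathbf x)-f(\mathbf x)|\le\rho\log n+C\sqrt{\frac{\log n}{p\ell}}\le2\rho\log n.
$$
Finally, $|T|\le\max_i|Y_i|$ and $\mathbb E\max_iY_i^4\le Cn^4$. By the Cauchy–Schwarz inequality, the event where (13) fails contributes at most $Cn^{-3}$ to the risk. This completes the proof. ∎
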